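\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Post}{\mathbf{Post}}
\newcommand{\dE}{\mathbf{d}_E}
\newcommand{\AS}{\preceq_{\mathcal{AS}}^{\varepsilon}}

\begin{document}

\begin{abstract}
Uniform grids provide finite symbolic models of control systems that need not be stable. To retain every controller that tolerates disturbances of size $\delta$, the standard construction uses on the order of $\delta^{-n}$ states in dimension $n$. We study when another model can do better. To a region in which a smooth sampled system is controllable we attach an integer $d$, defined by the multipliers of its periodic trajectories. On every large enough compact subset of the region, and for every fine enough input set, an input-preserving model of small precision $\varepsilon\geq\delta$ needs on the order of $\delta^{-d}\varepsilon^{-(n-d)}$ states. We construct a model of this size when the system has no neutral modes. For linear systems, $d$ is the number of unstable eigenvalues. In contrast, $d=n$ for an open and dense subset of the nonlinear systems having an unstable hyperbolic equilibrium, even if only one eigenvalue is unstable, and the grid is then optimal up to a constant factor. If such an equilibrium can be reached from a stable one with controllable linearization, $\delta^{-n+o(1)}$ states are needed even by automata that only approximate the input--output behavior. The results are illustrated on a pendulum and on a vehicle.
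\end{abstract}

\title[On the optimal size of symbolic models]{On the optimal size of symbolic models\\ for unstable nonlinear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
A symbolic model replaces a control system by a finite one, on which controllers for logic specifications can be computed by solving a game \cite{Tab09}. The model is sound if its controllers can be refined to the control system. Soundness alone is easy to achieve, since it is preserved when transitions are added. A useful model should also lose few controllers, and this can be quantified by asking that it retain all those that tolerate disturbances of a given size $\delta$. This paper is about the number of states that such a model must have.

For incrementally stable systems of dimension $n$, approximately bisimilar models of precision $\varepsilon$ exist with $O(\varepsilon^{-n})$ states, and $\delta$ plays no role \cite{PGT08,GPT10}. Zamani, Pola, Mazo and Tabuada \cite{ZPMT12} removed the stability assumption by combining a uniform grid with a bound on the divergence of trajectories. Liu \cite{Liu17} then showed that fine enough grids retain all robust controllers, which costs $O(\delta^{-n})$ states however coarse $\varepsilon$ may be. The size of the models was already identified in \cite{ZPMT12} as the limitation of the method, with non-uniform quantization \cite{TI09} as one possible remedy. Models with memory \cite{MR99} or with overlapping cells of general shape \cite{RWR17} are others. Little is known about how much can be gained in these ways. The closest result that we know is due to Delimpaltadakis and Gleizer \cite{DG25}, who bound the size of abstractions of autonomous systems from below in terms of the average output error over a finite horizon. Data-rate theorems \cite{NEMM04} bound a different quantity, the information transmitted per sample.

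Our results go beyond this work in two directions: i) they give the order of the smallest model of an individual control system, with matching upper and lower bounds; ii) they separate the cost of the output precision $\varepsilon$ from the cost of instability, which appears as $\delta\to0$ with $\varepsilon$ fixed. We consider smooth systems on a large enough compact subset of a controllable region, with a fine enough input set. The models are independent of the specification and preserve inputs, as in \cite{ZPMT12,RWR17}. The last requirement can be dropped when there are finitely many inputs, distinct inputs produce distinct successors, and $\varepsilon$ is small. In this setting our main contribution is the following.

\emph{In the absence of neutral modes, the smallest sound model that retains all $\delta$-robust controllers has $\Theta(\delta^{-d}\varepsilon^{-(n-d)})$ states, where $d$ is the codimension of the largest invariant foliation along which no periodic trajectory is unstable. One unstable hyperbolic equilibrium generically forces $d=n$.}

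Thus a linear system with one unstable and $n-1$ stable eigenvalues has models with $O(\delta^{-1})$ states at fixed precision, while arbitrarily small perturbations of it need $\Omega(\delta^{-n})$ states, whatever cells or memory are used. The reason is that the input can turn any direction into an expanding one. We also show that, if such a generic equilibrium can be reached from a stable one with controllable linearization, the exponent $n$ persists for arbitrary nondeterministic automata whose states bear no relation to those of the control system. Such an automaton can guess the future inputs and store only the coordinate that they will expand. We prove that guessing costs as much as it saves: one symbol can serve only a set of volume $\delta^{n-o(1)}$ in the space of states and covectors.

We apply the results to a pendulum, and we use the vehicle of \cite{ZPMT12} to show that neutral modes can be as costly as unstable ones.

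\section{Control Systems and Unstable Dimension}
\subsection{Notation}
We write $\Vert\cdot\Vert$ for the infinity norm and $\B_r(x)$ for the closed ball of radius $r$ around $x$. Smooth means $C^\infty$. A subset $V$ of a box $\U\subset\R^m$ is \emph{$\mu$-dense} if every point of $\U$ is within $\mu$ of a point of $V$. Examples are $\U$ itself and, for small $\mu$, the finite set $\U\cap\mu\Z^m$. \emph{Rounding} a word over $\U$ means replacing each letter by a point of $V$ within $\mu$ of it. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $\delta$, $\varepsilon$ or $V$.

\subsection{Control systems}
\begin{definition}
A \emph{control system} $\Sigma=(\R^n,\U,f)$ consists of a compact box $\U\subset\R^m$ with nonempty interior and a smooth map $f:\R^n\times\R^m\to\R^n$ such that, for every $u\in\U$, the solutions of $\dot\xi=f(\xi,u)$ exist for all positive times.
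\end{definition}

A sampling time $\tau>0$ is fixed throughout, and $F(x,u)$ is the state reached from $x$ at time $\tau$ under the constant input $u$. Each map $F(\cdot,u)$ is a local diffeomorphism. A word $w=u_0\cdots u_{T-1}$ over $\U$, applied from $x_0$, \emph{visits} the states $x_0,\dots,x_T$ given by $x_{j+1}=F(x_j,u_j)$. We set $F_w(x_0)=x_T$ and write $DF_w$ for the derivative with respect to the state.

A \emph{path} from $x$ to $y$ in an open set $O$ is a word $w$ over the interior of $\U$ that visits only states of $O$ and satisfies $F_w(x)=y$. It is \emph{regular} if the derivative of $F_w(x)$ with respect to $w$ is onto. It is a \emph{loop} at $x$ if $y=x$, and the eigenvalues of $DF_w(x)$ are then its \emph{multipliers}. A path containing a regular path is regular. By the implicit function theorem, a regular path from $x$ to $y$ extends to a smooth family of paths from $x'$ to $y'$, for $(x',y')$ near $(x,y)$.

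\begin{definition}
An open set $O\subseteq\R^n$ is a \emph{controllable region} if for all $x,y\in O$ there is a regular path from $x$ to $y$ in $O$.
\end{definition}

If an open set contains a regular loop at $x$, then the states visited by the loops at $x$ in that set form a controllable region, by the two facts just recalled. An \emph{equilibrium} is a state $x^*$ together with an input $u^*$ in the interior of $\U$ such that $f(x^*,u^*)=0$. We call it \emph{controllable} if the linearization of $F$ at $(x^*,u^*)$ is controllable. The word consisting of $n$ copies of $u^*$ is then a regular loop, so every neighborhood of $x^*$ contains a controllable region containing $x^*$.

\subsection{Unstable dimension}
Let $O$ be a controllable region. In this subsection all paths are in $O$. An \emph{invariant distribution} is a family of subspaces $E(x)\subseteq\R^n$, $x\in O$, such that $DF_w(x)E(x)=E(F_w(x))$ for every path $w$ from $x$. It is \emph{tame} if, for every $x$ and every loop $w$ at $x$, the eigenvalues of $DF_w(x)$ on $E(x)$ have modulus at most one. A sum of tame distributions is tame, so there is a largest one.

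\begin{definition}
Let $E$ be the largest tame distribution. The \emph{unstable dimension} of $\Sigma$ in $O$ is $d=n-\dim E$. We say that $\Sigma$ has \emph{no neutral modes} in $O$ if there is $\lambda\in\,]0,1[$ such that, for every loop of any length $T$, the multipliers on $E$ have modulus at most $\lambda^T$.
\end{definition}

We have $d=0$ exactly when no loop has a multiplier outside the unit disc. If $d=n$, there are no neutral modes. For a linear system $\dot\xi=A\xi+B\upsilon$, every $DF_w$ is a power of $e^{A\tau}$. Hence $d$ is the number of eigenvalues of $A$ with positive real part, and neutral modes correspond to eigenvalues on the imaginary axis.

The following theorem collects the properties of $E$ that we need. Part (iii) uses a standard argument on bounded matrix semigroups; see \cite{BW92}.

\begin{theorem}\label{structure}
The largest tame distribution $E$ has the following properties.
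\begin{itemize}
\item[(i)] It is smooth and integrable. Moreover, $\partial_xF(x,u)E(x)=E(F(x,u))$ whenever $u\in\U$ and both $x$ and $F(x,u)$ are in $O$.
\item[(ii)] No nonzero vector of $\R^n/E(x)$ has a bounded orbit under the loops at $x$.
\item[(iii)] If there are no neutral modes and $K\subset O$ is compact, then
\[
\Vert DF_w(x)v\Vert\leq C(1+T)^n\lambda^T\Vert v\Vert
\]
for all $v\in E(x)$ and all words $w$ over $\U$ of length $T$ that visit only states of $K$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $x^*\in O$ and let $G$ be the semigroup of the matrices $DF_w(x^*)$, where $w$ is a loop at $x^*$. Every $G$-invariant subspace $W$, real or complex, extends uniquely to an invariant distribution. Indeed, if $w$ is a path from $x^*$ to $x$ and $w'$ is a path back, then $DF_w(x^*)W=DF_{w'}(x)^{-1}W$, so this subspace depends on neither path. The extension is smooth because, locally, $w'$ can be chosen smoothly in $x$.

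(i) We have just seen that $E$ is smooth, and its invariance extends to inputs on the boundary of $\U$ by continuity. The Lie bracket induces linear maps $\omega_x:\Lambda^2E(x)\to\R^n/E(x)$. A path from $x$ is also a path from all nearby states, so $F_w$ is a local diffeomorphism preserving $E$, and $\omega$ commutes with $DF_w$. The images of the maps $\omega_x$ are therefore invariant, and each multiplier on them is a product of two multipliers on $E$. Their preimages in $\R^n$ form a tame distribution containing $E$. Hence $\omega=0$, and $E$ is integrable by the theorem of Frobenius.

(ii) Let $W(x)\subseteq\R^n/E(x)$ be the subspace of vectors with bounded orbit. Let $w$ be a path from $x$ to $y$ and $w'$ a path back. For every loop $s$ at $y$, the word $wsw'$ is a loop at $x$. Since $DF_{w'}(y)$ is invertible, it follows that $DF_w(x)W(x)\subseteq W(y)$, and equality holds by symmetry. The multipliers on $W$ have modulus at most one. As in (i), maximality of $E$ gives $W=0$.

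(iii) By continuity, and after enlarging $K$, it suffices to consider paths. Choose a maximal chain of $G$-invariant subspaces in the complexification of $E(x^*)$, and extend it to a chain of invariant distributions. On each successive quotient, the matrices $\lambda^{-T}DF_w(x^*)$, where $w$ is a loop and $T$ its length, form an irreducible semigroup whose traces are bounded by $n$. By Burnside's theorem this semigroup contains a basis $(M_i)$ of the full matrix algebra. The numbers $\operatorname{tr}(MM_i)$ are linear coordinates of $M$, so the semigroup is bounded.

By compactness, the states of $K$ are joined to and from $x^*$ by paths of bounded length whose derivatives and inverse derivatives are bounded. Closing a path in $K$ of length $T$ into a loop, we see that it acts on each quotient with norm at most $C\lambda^T$. In orthonormal bases adapted to the chain, $DF_w$ restricted to $E$ is a product of $T$ bounded block triangular matrices. Its expansion has at most $C(1+T)^n$ nonzero terms, each with fewer than $n$ off-diagonal factors, and each bounded by $C\lambda^T$.
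\end{proof}

\subsection{Twisted equilibria}
We now give a rank condition implying $d=n$. An equilibrium is \emph{unstable hyperbolic} if $A=\partial_xf(x^*,u^*)$ has no eigenvalue on the imaginary axis and $k\geq1$ eigenvalues with positive real part. Let $E^u$ and $E^s$ be its unstable and stable subspaces. As in the spectral theory of control systems \cite{CK00}, we lift the dynamics to pairs $(x,P)$, where $P$ is a subspace of dimension $n-k$:
\[
\widehat F((x,P),u)=\big(F(x,u),\,\partial_xF(x,u)P\big).
\]

\begin{definition}
An unstable hyperbolic equilibrium is \emph{twisted} if the linearization of $\widehat F$ at $((x^*,E^s),u^*)$ is controllable.
\end{definition}

A twisted equilibrium is in particular controllable.

\begin{proposition}\label{generic}
\begin{itemize}
\item[(i)] If a controllable region contains a twisted equilibrium, then $d=n$.
\item[(ii)] Among the control systems having an unstable hyperbolic equilibrium in a given open set, those having a twisted one there are open and dense for $C^\ell$ convergence on compact sets, $2\leq\ell\leq\infty$. The same holds within the class of systems affine in the input.
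\end{itemize}
\end{proposition}

\begin{proof}
(i) Tameness, applied to the loop $u^*$, gives $E(x^*)\subseteq E^s$. For every $P$ near $E^s$, some word $w$ close to $u^*\cdots u^*$ steers $(x^*,P)$ to $(x^*,E^s)$. This word is a loop, so $E(x^*)=DF_w(x^*)^{-1}E(x^*)\subseteq P$. Since $k\geq1$, the intersection of these subspaces $P$ is zero.

(ii) Write $P$ as the graph of $Z:E^s\to E^u$ and split $J=\partial_xf(x,u)$ into blocks. Then $\widehat F$ is obtained by sampling
\[
\dot x=f(x,u),\qquad \dot Z=J_{us}+J_{uu}Z-ZJ_{ss}-ZJ_{su}Z.
\]
Let $(\widehat A,\widehat B)$ be the linearization at the equilibrium. It depends continuously on the derivatives of $f$ up to order two, and hyperbolic equilibria persist. This proves openness.

The matrix $\widehat A$ is block triangular. Its eigenvalues are the eigenvalues $\alpha_i$ of $A$ and the differences $\alpha_i-\alpha_j$ with $\operatorname{Re}\alpha_i>0>\operatorname{Re}\alpha_j$. None is on the imaginary axis. They are pairwise different linear forms in the $\alpha_i$, so adding a suitable small term $M_0(x-x^*)$ to $f$ makes the eigenvalues of $e^{\tau\widehat A}$ simple. The sampled pair $(e^{\tau\widehat A},\widehat A^{-1}(e^{\tau\widehat A}-I)\widehat B)$ is then controllable provided no left eigenvector of $\widehat A$ annihilates the first column $(\partial_{u_1}f,\partial_{u_1}J_{us})$ of $\widehat B$. Adding $(u_1-u_1^*)(b+M_1(x-x^*))$ to $f$ moves this column in any direction and leaves $\widehat A$ unchanged. Both perturbations are affine in $u$, and can be multiplied by a cutoff function of $x$ to preserve the existence of solutions.
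\end{proof}

\section{Symbolic Models and Approximate Completeness Notions}
\subsection{Systems and control systems}
Following \cite{Tab09}, a \emph{system} $S=(X,U,\longrightarrow,H)$ has a set of states $X$, a set of inputs $U$, a transition relation contained in $X\times U\times X$, and an output map $H:X\to\R^n$. We write $\Post_u(x)$ for the set of $u$-successors of $x$, and call $u$ \emph{enabled} at $x$ if this set is nonempty. A \emph{run} is a sequence of consecutive transitions. The system is \emph{finite} if $X$ is finite.

Fix a compact set $D\subset\R^n$ and an input set $V\subseteq\U$. Let $L$ be a Lipschitz constant of the maps $F(\cdot,u)$ on a neighborhood of $D$. We associate with $\Sigma$ two systems, both with input set $V$ and with the state as output:
\begin{itemize}
\item $S_\tau(\Sigma)$ has states $\R^n$, and $\Post_u(x)=\{F(x,u)\}$;
\item $S_\tau^\delta(\Sigma)$ has states $D$, and $\Post_u(x)=\B_\delta(F(x,u))$ if this ball is contained in $D$; otherwise $u$ is not enabled at $x$.
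\end{itemize}
A \emph{$\delta$-trajectory} with inputs $u_j\in V$ is a sequence $(y_j)$ in $\R^n$ with $\Vert y_{j+1}-F(y_j,u_j)\Vert\leq\delta$. A \emph{trajectory} is a $0$-trajectory.

\subsection{System relations}
\begin{definition}[\cite{PT09,ZPMT12}]
We write $S_a\AS S_b$ if there is a relation $R\subseteq X_a\times X_b$ such that:
\begin{itemize}
\item[(i)] every state of $S_a$ is related to some state of $S_b$;
\item[(ii)] the outputs of related states are within $\varepsilon$;
\item[(iii)] if $(x_a,x_b)\in R$ and $u_a$ is enabled at $x_a$, there is $u_b$ enabled at $x_b$ such that every state in $\Post_{u_b}(x_b)$ is related to some state in $\Post_{u_a}(x_a)$.
\end{itemize}
The relation \emph{preserves inputs} if one can always take $u_b=u_a$.
\end{definition}

Such a relation transfers controllers from $S_a$ to $S_b$ with an output error $\varepsilon$. The next definition therefore expresses soundness together with robust completeness, in the spirit of \cite{Liu17}.

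\begin{definition}\label{model}
A finite system $S$ with input set $V$ is a \emph{$(\delta,\varepsilon)$-model} if
\[
S_\tau^\delta(\Sigma)\AS S\AS S_\tau(\Sigma)
\]
through relations that preserve inputs. The least number of states of such a model is denoted by $N(\delta,\varepsilon)$.
\end{definition}

We also consider a notion that involves no relation between states, as in the behavioral approach \cite{MR99}.

\begin{definition}\label{behavioral}
A finite system $S$ with input set $V$ is a \emph{behavioral $(\delta,\varepsilon)$-model} if:
\begin{itemize}
\item[(i)] for every finite trajectory $(x_j)$ in $D$ there is a run $(q_j)$ with the same inputs and $\Vert H(q_j)-x_j\Vert\leq\varepsilon$ for all $j$;
\item[(ii)] for every finite run $(q_j)$ there is a $\delta$-trajectory $(y_j)$ with the same inputs and $\Vert H(q_j)-y_j\Vert\leq\varepsilon$ for all $j$.
\end{itemize}
The least number of states of such a model is denoted by $N_b(\delta,\varepsilon)$.
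\end{definition}

\begin{remark}\label{grid}
The grid of \cite{ZPMT12} gives $N,N_b\leq C\delta^{-n}$ for every $\Sigma$, every $D$, and all small $\delta\leq\varepsilon$; compare \cite{Liu17}. Let $\eta=\delta/(2L+1)$, take as states the points of $\eta\Z^n$ within $\eta$ of $D$, and let $q'$ be a $u$-successor of $q$ when $\Vert F(q,u)-q'\Vert\leq(L+1)\eta$. This is a behavioral model, since its runs are themselves $\delta$-trajectories. To obtain a $(\delta,\varepsilon)$-model, disable $u$ at $q$ if some lattice point satisfying the inequality is not a state, and use $\Vert x-q\Vert\leq\eta$ for both relations. The system $S_\tau^\delta(\Sigma)$ answers a transition to $q'$ by moving to $q'$.
\end{remark}

Given a $(\delta,\varepsilon)$-model with relations $R_1$ and $R_2$, call a triple $(x,q,y)$ \emph{linked} if $(x,q)\in R_1$ and $(q,y)\in R_2$. Note that $\Vert x-y\Vert\leq2\varepsilon$ for a linked triple.

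\begin{lemma}\label{linked}
If $(x,q,y)$ is linked, $u\in V$, and $\B_\delta(F(x,u))\subseteq D$, then there is a linked triple $(x',q',F(y,u))$ with $\Vert x'-F(x,u)\Vert\leq\delta$. The state $q'$ can be chosen as a function of $(q,y,u)$.
\end{lemma}

\begin{proof}
By $R_1$, the input $u$ is enabled at $q$. By $R_2$, some $q'\in\Post_u(q)$ is related to $F(y,u)$. By $R_1$ again, any such $q'$ is related to some $x'\in\B_\delta(F(x,u))$.
\end{proof}

\section{Optimal Symbolic Models for Unstable Control Systems}
This section contains the main results. We first treat the models of Definition \ref{model} and then those of Definition \ref{behavioral}.

\subsection{Models related by alternating simulation}
\begin{theorem}\label{main}
Let $O$ be a controllable region of $\Sigma$ with unstable dimension $d$.
\begin{itemize}
\item[(i)] There are a compact set $D_0\subset O$ and $\mu_0,\varepsilon_0,c>0$ such that, for every compact $D\supseteq D_0$, every $\mu_0$-dense $V$, and $0<\delta\leq\varepsilon\leq\varepsilon_0$,
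\[
N(\delta,\varepsilon)\geq c\,\delta^{-d}\varepsilon^{-(n-d)}.
\]
\item[(ii)] If $\Sigma$ has no neutral modes in $O$ and $D\subset O$ is compact, there are $\varepsilon_1,C>0$ such that, for every $V$ and $0<\delta\leq\varepsilon\leq\varepsilon_1$,
\[
N(\delta,\varepsilon)\leq C\,\delta^{-d}\varepsilon^{-(n-d)}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{structure}(i), $E$ is tangent to a smooth foliation of codimension $d$.

We start with (i). Fix $x^*\in O$ and a foliation chart around it, and let $\pi$ be the corresponding submersion to $\R^d$, whose fibers are the local leaves. If $d=0$, then $\pi$ is constant and only the final volume estimate is needed. A loop $w$ at $x^*$ induces a linear map $M_w$ of $\R^n/E(x^*)$, which we identify with $\R^d$ through $D\pi(x^*)$. By Theorem \ref{structure}(ii), every unit vector can be stretched by an arbitrarily large factor, and this remains true if a fixed regular loop is appended to all loops. By compactness of the unit sphere, there are regular loops $w_1,\dots,w_p$ at $x^*$ with
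\[
\max_i\Vert M_{w_i}v\Vert\geq4\Vert v\Vert\qquad\text{for all }v\in\R^d.
\]
For $w$ near $w_i$ the map $F_w$ preserves the foliation. Hence $\pi\circ F_w=g_w\circ\pi$ near $x^*$, where $g_w(z)$ is smooth in $(w,z)$ and $Dg_{w_i}(\pi(x^*))=M_{w_i}$. We can thus choose $r>0$ and compact neighborhoods $\mathcal{W}_i$ of $w_i$, consisting of paths in $O$ from every state of $\B_{2r}(x^*)$, such that
\[
\Vert\pi(F_w(x))-\pi(F_w(y))-M_{w_i}(\pi(x)-\pi(y))\Vert\leq\Vert\pi(x)-\pi(y)\Vert
\]
for all $x,y\in\B_{2r}(x^*)$ and $w\in\mathcal{W}_i$. Since $w_i$ is regular, after decreasing $r$ every $x\in\B_r(x^*)$ is steered to $x^*$ by a word in a fixed compact subset of the interior of $\mathcal{W}_i$. If $\mu_0$ is small, the rounded word is still in $\mathcal{W}_i$ and steers $x$ into $\B_{r/2}(x^*)$. Consequently, for all $x\in\B_r(x^*)$ and $y\in\B_{2r}(x^*)$, there is a word $w\in\bigcup_i\mathcal{W}_i$ over $V$ such that
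\begin{equation}\label{expand}
F_w(x)\in\B_{r/2}(x^*),\qquad\Vert\pi(F_w(x))-\pi(F_w(y))\Vert\geq3\Vert\pi(x)-\pi(y)\Vert.
\end{equation}
Let $D_0\subset O$ be a compact set whose interior contains all the states visited from $\B_{2r}(x^*)$ by the words of $\bigcup_i\mathcal{W}_i$.

Consider a $(\delta,\varepsilon)$-model with $\delta\leq\varepsilon\leq\varepsilon_0\leq r/2$. Let $\Delta$ be the supremum of $\Vert\pi(x)-\pi(y)\Vert$ over the linked triples $(x,q,y)$ with $x\in\B_r(x^*)$; it is finite. Take such a triple and apply Lemma \ref{linked} along the word in (\ref{expand}). This word has bounded length, so the accumulated disturbance is at most $C\delta$, and the hypothesis of the lemma holds at each step if $\varepsilon_0$ is small. We obtain a linked triple $(x',q',F_w(y))$ with $\Vert x'-F_w(x)\Vert\leq C\delta$, and hence with $x'\in\B_r(x^*)$. Therefore $\Delta\geq3\Delta-C\delta$, that is, $\Delta\leq C\delta$.

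For each state $q$ of the model choose $y_q$ with $(q,y_q)\in R_2$. Every $x\in\B_r(x^*)$ belongs to a linked triple $(x,q,y_q)$. Hence $\B_r(x^*)$ is covered by the sets
\[
\{x\in\B_r(x^*):\ \Vert x-y_q\Vert\leq2\varepsilon,\ \Vert\pi(x)-\pi(y_q)\Vert\leq C\delta\}.
\]
Each has volume at most $C\delta^d\varepsilon^{n-d}$, which proves (i).

We now prove (ii), using cells of size $\varepsilon$ along the leaves and $\delta$ across them. Let $K\subset O$ be a compact neighborhood of $D$, and let $\chi:\R^n\to[0,1]$ be continuous, equal to one on $K$, and compactly supported in $O$. Fix $\lambda<\lambda_1<\kappa<1$. For $x\in K$ and $v\in E(x)$ define
\[
|v|_x=\sup_w\ \lambda_1^{-T}\chi(x_0)\cdots\chi(x_T)\Vert DF_w(x)v\Vert,
\]
where $w$ ranges over all words over $\U$, including the empty one, and $x_0,\dots,x_T$ are the states that $w$ visits from $x$. By Theorem \ref{structure}(iii), only words of bounded length matter. Hence $|\cdot|_x$ is a norm, continuous in $x$ and not smaller than $\Vert\cdot\Vert$. By construction, $|\partial_xF(x,u)v|_{F(x,u)}\leq\lambda_1|v|_x$ whenever $x$ and $F(x,u)$ are in $K$.

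Let $\dE(z,\bar z)\geq\Vert z-\bar z\Vert$ be the infimum of the lengths, in this norm, of the curves in $K$ tangent to $E$ that join $z$ to $\bar z$. It is infinite if there is no such curve. There is $r>0$ such that the following statements hold on the closed $r$-neighborhood $D_r$ of $D$.
\begin{itemize}
\item[(a)] If $z,F(z,u)\in D_r$ and $\dE(z,\bar z)\leq r$, then $\dE(F(z,u),F(\bar z,u))\leq\lambda_1\dE(z,\bar z)$.
\item[(b)] If $z\in D_r$, $\dE(z,\bar z)\leq r$ and $\Vert\bar z'-\bar z\Vert\leq r$, then there is $z'$ with $\Vert z'-z\Vert\leq C\Vert\bar z'-\bar z\Vert$ and $\dE(z',\bar z')\leq(\kappa/\lambda_1)\dE(z,\bar z)$.
\item[(c)] For $0<\eta\leq a\leq r$ there is a set $X\subset K$ of at most $C\eta^{-d}a^{-(n-d)}$ points such that $D_r$ is covered by the cells
\[
\mathcal{C}_q(a)=\{y:\ \Vert y-z\Vert\leq\eta\text{ and }\dE(z,q)\leq a\text{ for some }z\},\qquad q\in X.
\]
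\end{itemize}
Statement (a) follows by mapping curves. For the other two, cover $D$ by finitely many foliation charts. In (b), apply to $z$ the translation of a chart that sends $\bar z$ to $\bar z'$. It maps leaves to leaves and, by uniform continuity of the norm, it stretches lengths by at most $\kappa/\lambda_1$ when $r$ is small. In (c), take in each chart a lattice of step $ca$ along the leaves and $c\eta$ across them.

Set $a=c_1\varepsilon$, $\eta=c_1\delta$ and $b=a(1+\kappa)/(1-\kappa)$, where $c_1$ is small enough that $\eta+b\leq\varepsilon$. Let $S$ have states $X$ and outputs $H(q)=q$. An input $u$ is enabled at $q$ if $F(\mathcal{C}_q(a),u)\subseteq D_r$, and its successors are then the states $q'$ such that $\mathcal{C}_{q'}(a)$ meets $F(\mathcal{C}_q(a),u)$. By (c), the relation $y\in\mathcal{C}_q(a)$ shows that $S\AS S_\tau(\Sigma)$.

To show that $S_\tau^\delta(\Sigma)\AS S$, relate $x\in D$ to $q$ when $x\in\mathcal{C}_q(b)$. The first two conditions are clear. Let $x$ be related to $q$ through the point $z$, and let $u$ be enabled at $x$. The set $F(\mathcal{C}_q(a),u)$ lies within $2L\varepsilon$ of $F(x,u)\in D$, so $u$ is enabled at $q$ if $\varepsilon_1$ is small. Let $q'\in\Post_u(q)$. There is $y$ that belongs to $\mathcal{C}_q(a)$ through some point $\bar z$, such that $F(y,u)$ belongs to $\mathcal{C}_{q'}(a)$ through some point $\bar z'$. Using (a), we get
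\[
\dE(F(z,u),F(\bar z,u))\leq\lambda_1(a+b),\qquad\Vert\bar z'-F(\bar z,u)\Vert\leq(L+1)\eta.
\]
By (b) there is $x'$ with $\Vert x'-F(z,u)\Vert\leq C\eta$ and $\dE(x',\bar z')\leq\kappa(a+b)$. Then $\Vert x'-F(x,u)\Vert\leq(C+L)\eta\leq\delta$ if $c_1$ is small, and $\dE(x',q')\leq\kappa(a+b)+a=b$. Thus $x'$ is a $u$-successor of $x$ related to $q'$.
\end{proof}

\begin{corollary}\label{full}
If the interior of $D$ contains a twisted equilibrium, then
\[
c\,\delta^{-n}\leq N(\delta,\varepsilon)\leq C\delta^{-n}
\]
for every sufficiently dense $V$ and all sufficiently small $\delta\leq\varepsilon$. This applies to an open and dense subset of the systems having an unstable hyperbolic equilibrium in the interior of $D$.
\end{corollary}

\begin{proof}
The equilibrium lies in a controllable region contained in $D$. Combine Proposition \ref{generic}, Theorem \ref{main}(i) and Remark \ref{grid}.
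\end{proof}

\begin{remark}
Theorem \ref{main}(i) can also be read as a converse. In its setting, models with $o(\delta^{-n})$ states at a fixed precision exist only if $d<n$. The leaves of $E$ then define, locally, an exact quotient of the sampled system of smaller dimension.
\end{remark}

\subsection{Behavioral models}
Instability alone does not make behavioral models large. For a linear system with no eigenvalue on the imaginary axis, every $\eta$-trajectory is within $C\eta$ of a trajectory with the same inputs, so a grid gives $N_b\leq C\varepsilon^{-n}$ for all $\delta$. The situation changes when the system can move from a stable regime to an unstable one.

\begin{theorem}\label{behaviortheorem}
Suppose that the interior of $D$ contains a controllable equilibrium $x^\circ$ at which $\partial_xf$ is Hurwitz, a twisted equilibrium $x^*$, and a path from $x^\circ$ to $x^*$. Then there are $\mu_0,\varepsilon_0>0$ and, for every integer $\ell\geq2$, a constant $c_\ell>0$ such that
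\[
N_b(\delta,\varepsilon)\geq c_\ell\,\delta^{-n+n/\ell}
\]
for every $\mu_0$-dense $V$ and $0<\delta\leq\varepsilon\leq\varepsilon_0$. In particular, $N_b(\delta,\varepsilon)=\delta^{-n+o(1)}$ as $\delta\to0$.
\end{theorem}

The proof follows the rectangle method of communication complexity \cite{KN97}: if two runs pass through the same state, the past of one can be joined to the future of the other. The first lemma bounds the size of the resulting rectangles.

\begin{lemma}\label{volume}
Let $B\subset\R^n$ be a cube, $\ell\geq2$, $M>0$ and $0<\delta\leq1$. Let $\mathcal{E}\subseteq B\times\R^n$ and let $A$ be its projection to $B$. Suppose that for every $(x,p)\in\mathcal{E}$ there is $\varphi\in C^\ell(B)$, with derivatives of order $\ell$ bounded by $M$, such that $\nabla\varphi(x)=p$ and $|\varphi|\leq\delta$ on $A$. Then $\mathcal{E}$ has outer measure at most $C\delta^{n-n/\ell}$, where $C$ depends only on $B$, $\ell$ and $M$.
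\end{lemma}

\begin{proof}
Divide $B$ into at most $C\delta^{-n/\ell}$ closed cubes of side at most $\delta^{1/\ell}$. Let $Q$ be one of them and let $A'$ be the closure of $A\cap Q$. It suffices to show that the part of $\mathcal{E}$ over $Q$ has outer measure at most $C\delta^n$. We may assume that $A'$ has positive measure.

Let $(x,p)\in\mathcal{E}$ with $x\in Q$. The Taylor polynomial $\psi$ of $\varphi$ at $x$ of degree $\ell-1$ satisfies $\nabla\psi(x)=p$ and $|\psi|\leq C_1\delta$ on $A'$. The supremum over $A'$ is a norm on the space of polynomials of degree less than $\ell$. By Auerbach's lemma, this space has a basis $\psi_1,\dots,\psi_s$ of unit vectors in which the coordinates of every vector are bounded by its norm. Therefore
\[
p\in\sum_{i=1}^s[-C_1\delta,C_1\delta]\,\nabla\psi_i(x).
\]
The zonotope on the right has volume $(2C_1\delta)^n\sum_I|\det D\psi_I(x)|$, where $I$ ranges over the subsets of $\{1,\dots,s\}$ with $n$ elements and $\psi_I=(\psi_i)_{i\in I}$. Each $\psi_I$ maps $A'$ into $[-1,1]^n$. By B\'ezout's theorem, an equation $\psi_I(x)=y$ has at most $\ell^n$ solutions with nonzero Jacobian. The area formula thus gives
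\[
\int_{A'}|\det D\psi_I(x)|\,dx\leq2^n\ell^n,
\]
and the claim follows from Fubini's theorem.
\end{proof}

The second lemma shows that a finite input set suffices to keep a whole ball near a controllable equilibrium. It is the covering argument behind blenders in smooth dynamics, used there also on Grassmannian bundles \cite{BR17}.

\begin{lemma}\label{covering}
Let $z^+=\Phi(z,u)$ be a smooth system with a fixed point $(z^*,u^*)$, where $u^*$ is in the interior of $\U$. Suppose that $\partial_z\Phi(z^*,u^*)$ is invertible and that the linearization is controllable. For every neighborhood $\mathcal{N}$ of $(z^*,u^*)$ there are a ball $\mathcal{Z}$ around $z^*$ and $\mu_0>0$ with the following property. If $V$ is $\mu_0$-dense, every $z_0\in\mathcal{Z}$ lies on a solution $(z_j,u_j)_{j\in\Z}$ contained in $\mathcal{N}$ with all $u_j\in V$.
\end{lemma}

\begin{proof}
Let $T$ be the dimension of the state. If $\mathcal{Z}$ is small, the implicit function theorem gives, continuously in $z\in\mathcal{Z}$, a word of length $T$ steering $z$ to $z^*$ and another steering $z^*$ to $z$, both within the interior of $\mathcal{N}$. If $\mu_0$ is small, the first word, once rounded, steers $z$ into $\mathcal{Z}$, and the second, once rounded, steers some point of $\mathcal{Z}$ to $z$, still within $\mathcal{N}$. Iterate in both directions.
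\end{proof}

\begin{proof}[Proof of Theorem \ref{behaviortheorem}]
We construct a future for each state and covector in an open set, and a past for each state. We then join them.

\emph{Step 1: stable manifolds.} Move $x^*$ to the origin and write $x=(x^u,x^s)\in E^u\oplus E^s$ and $F(x,u)=(\Lambda_ux^u,\Lambda_sx^s)+g(x,u)$. In this step we use the maximum of norms on $E^u$ and $E^s$ for which $\Lambda_u^{-1}$ and $\Lambda_s$ have norm at most $\theta<1$. Both $g$ and $\partial_xg$ vanish at $(0,u^*)$. Choose a small $\rho$, restrict $u$ to a sufficiently small neighborhood $\U^*$ of $u^*$, and multiply $g$ by a cutoff function equal to one on the ball of radius $2\rho$, which we take to be contained in $D$. We may then assume that $g(\cdot,u)$ has Lipschitz constant $(1-\theta)/2$ and that its derivatives of each order are bounded uniformly in $u\in\U^*$.

Given inputs $u_j\in\U^*$, $j\geq0$, and $b\in E^s$, consider Perron's operator on bounded sequences:
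\[
(\mathcal{T}x)^u_j=-\sum_{i\geq j}\Lambda_u^{j-1-i}g^u(x_i,u_i),\qquad
(\mathcal{T}x)^s_j=\Lambda_s^jb+\sum_{0\leq i<j}\Lambda_s^{j-1-i}g^s(x_i,u_i).
\]
It is a contraction with constant $1/2$, and its fixed point is the only bounded solution of the modified dynamics with $x_0^s=b$. Let $h(b)$ be the component $x^u_0$ of the fixed point. The implicit function theorem, followed by repeated differentiation of the fixed point equation, shows that $h$ is smooth, with derivatives of each order bounded independently of the inputs.

We need two consequences. First, a $\delta$-trajectory $(y_j)_{j\geq0}$ with these inputs that stays in the ball of radius $2\rho$ satisfies $y=\mathcal{T}y+O(\delta)$ with $b=y_0^s$. Hence
\begin{equation}\label{future}
\Vert y_0^u-h(y_0^s)\Vert\leq C\delta.
\end{equation}
Second, along a trajectory $(x_j)_{j\geq0}$ in the ball of radius $\rho$, every bounded solution $(v_j)$ of the variational equation solves the linearized fixed point equation. Hence $v_0^u=Dh(x_0^s)v_0^s$.

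\emph{Step 2: futures.} Apply Lemma \ref{covering} to $\widehat F$. Choose $\mathcal{N}$ so that, for $((x,P),u)\in\mathcal{N}$, the state $x$ is in the ball of radius $\rho$, $u\in\U^*$, and $\partial_xF(x,u)$ contracts the vectors of $P$. For each $(x,P)\in\mathcal{Z}$ we obtain a forward trajectory from $x$ with inputs in $V$, along which the vectors of $P$ stay bounded. By Step 1 and a dimension count, $P$ is the graph of $Dh(x^s)$, where $h$ corresponds to these inputs.

Fix a covector $p^*$ vanishing on $E^s$ and a vector $e$ with $p^*(e)=1$. For $p$ near $p^*$, the subspace $P(p)=\{v-p(v)e/p(e):v\in E^s\}$ is near $E^s$ and is contained in $\ker p$. Choose cubes $B$ around $x^*$ and $B'$ around $p^*$ such that $(x,P(p))\in\mathcal{Z}$ on $B\times B'$. The \emph{future} of $(x,p)$ is the forward trajectory obtained from $(x,P(p))$. With the corresponding $h$, set
\[
\varphi_{x,p}(y)=p\big(y^u-h(y^s)\big).
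\]
The differential of $\varphi_{x,p}$ at $x$ agrees with $p$ on $E^u$, and both vanish on $P(p)$. Thus $\nabla\varphi_{x,p}(x)=p$. The derivatives of $\varphi_{x,p}$ of each positive order are bounded independently of $x$, $p$ and $V$.

\emph{Step 3: pasts.} Apply Lemma \ref{covering} to $F$ at $x^\circ$. Take $\mathcal{N}$ well inside a neighborhood where the maps $F(\cdot,u)$ are uniform contractions for a suitable norm, and call the resulting ball $\mathcal{Z}^\circ$. Let $w$ be a rounding of the path from $x^\circ$ to $x^*$. If $\mathcal{N}$, and then $B$ and $\mu_0$, are small enough, we have $B\subseteq F_w(\mathcal{Z}^\circ)$, and all the states involved are in $D$. Each $x\in B$ is therefore the state at time zero of a trajectory $(x_j)_{j\leq0}$ in $D$ that stays near $x^\circ$ until $w$ is applied. We call it the \emph{past} of $x$. Let $(y_j)_{j\leq0}$ be a $\delta$-trajectory with the same inputs that stays within $2\varepsilon_0$ of it. For small $\varepsilon_0$, contraction over an infinite time implies that the two are within $C\delta$ when $w$ starts. Since $w$ has fixed length,
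\begin{equation}\label{past}
\Vert y_0-x\Vert\leq C\delta.
\end{equation}

\emph{Step 4: counting.} Let $S$ be a behavioral $(\delta,\varepsilon)$-model. By a diagonal argument, both conditions of Definition \ref{behavioral} extend to sequences indexed by $\Z$. For each $(x,p)\in B\times B'$, choose a run matching the past of $x$ followed by the future of $(x,p)$, and let $q(x,p)$ be its state at time zero.

Suppose that $q(x,p)=q(x',p')$. The run of $(x',p')$ up to time zero, followed by the run of $(x,p)$, is a run of $S$. Let $(y_j)$ be a $\delta$-trajectory matching it. It stays within $2\varepsilon$ of the past of $x'$ for $j\leq0$, and within $2\varepsilon$ of the future of $(x,p)$ for $j\geq0$. If $\varepsilon_0$ is small, (\ref{future}) gives $|\varphi_{x,p}(y_0)|\leq C\delta$ and (\ref{past}) gives $\Vert y_0-x'\Vert\leq C\delta$. Hence $|\varphi_{x,p}(x')|\leq C\delta$.

By Lemma \ref{volume}, each level set of $q(\cdot,\cdot)$ has outer measure at most $C_\ell\delta^{n-n/\ell}$. These sets cover $B\times B'$, which proves the lower bound. The last assertion follows from Remark \ref{grid}.
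\end{proof}

\begin{remark}\label{free}
Suppose that $V$ is finite and that $F(x,u)\neq F(x,u')$ for all $x\in D$ and distinct $u,u'\in V$. Let $\sigma>0$ be the least such distance, and let $(2L+3)\varepsilon<\sigma$. Then Theorems \ref{main}(i) and \ref{behaviortheorem} remain true if $S$ has an arbitrary input set and all references to equal inputs are removed from Definitions \ref{model} and \ref{behavioral}. Indeed, in both proofs a perturbed step and an exact step, with inputs $u,u'\in V$, start within $2\varepsilon$ of each other and end within $2\varepsilon$ of each other. One of them starts at some $x\in D$, so $\Vert F(x,u)-F(x,u')\Vert\leq\delta+2\varepsilon+2L\varepsilon<\sigma$ and $u=u'$. The last sentence of Lemma \ref{linked} is not used in those proofs. In this case the lower bounds also cover refinement through arbitrary state feedback with values in $V$.
\end{remark}

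\section{Examples}
\subsection{A pendulum}
Consider
\[
\dot x_1=x_2,\qquad\dot x_2=-\sin x_1-\gamma x_2+u,
\]
with $\gamma>0$, $\U=[-2,2]$ and $\tau\leq\pi$. Let $D$ contain $[0,3\pi/4]\times\{0\}$ in its interior. Each $(\alpha,0)$ is an equilibrium for $u=\sin\alpha$. A controllable linear system remains controllable under sampling if no two eigenvalues differ by a nonzero integer multiple of $2\pi i/\tau$ \cite[Section 3.4]{Son98}. Here the imaginary parts have modulus less than one, so all these equilibria are controllable. Each can be steered to the nearby ones, which yields a path in the interior of $D$ from the stable equilibrium $\alpha=0$ to the saddle $\alpha=3\pi/4$.

The slope $z$ of a tangent line evolves by $\dot z=-\cos x_1-\gamma z-z^2$. If $\alpha_s<0<\alpha_u$ are the eigenvalues at the saddle, the linearization of this equation at $z=\alpha_s$ is
\[
\dot\zeta=\sin(3\pi/4)\,\xi_1+(\alpha_u-\alpha_s)\zeta,
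\]
where $\xi$ and $\zeta$ are the deviations of $x$ and $z$. The input drives $\xi_2$, $\xi_1$ and $\zeta$ in a chain with nonzero gains, and all the eigenvalues are real. The saddle is therefore twisted. For every sufficiently fine input grid and every small fixed $\varepsilon$, we conclude that $N=\Theta(\delta^{-2})$ and $N_b=\delta^{-2+o(1)}$. For the pendulum linearized at the saddle, on a small ball around it, the corresponding orders are $\Theta(\delta^{-1})$ and $O(1)$.

\subsection{A vehicle}
The vehicle of \cite{ZPMT12} has a position in $\R^2$ and a heading in $\R$ as its state, and its speed and steering angle in $[-1,1]^2$ as inputs. We use two of its properties. First, $F(x,u)=x\cdot F(0,u)$ for the group law $(z,\theta)\cdot(z',\theta')=(z+R_\theta z',\theta+\theta')$, where $R_\theta$ is the rotation by $\theta$. Second, there are arbitrarily small regular loops at every state. Indeed, the speed only rescales time, so Chow's theorem gives small regular paths, and these can be retraced with opposite speeds.

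Every loop acts as the identity, so $d=0$ and all modes are neutral. The next result shows that Theorem \ref{main}(ii) fails without its hypothesis. It also shows that the grid has optimal order for this system when the inputs are quantized as finely as the states.

\begin{proposition}
For the vehicle and any compact $D$ with nonempty interior, there are $c,\varepsilon_0>0$ such that $N(\delta,\varepsilon)\geq c(\delta+\mu)^{-3}$ for every $\mu$-dense $V$ and $0<\delta\leq\varepsilon\leq\varepsilon_0$.
\end{proposition}

\begin{proof}
Choose a small ball $B$ whose points are joined to each other by a smooth family of paths of fixed length in the interior of $D$. Rounding moves their visited states by at most $C\mu$. Consider a model with $N$ states. The concentric ball of half the radius contains $N+1$ targets at mutual distance at least $r=c_1N^{-1/3}$. If $r\leq C_1\mu$, with $C_1$ a large constant, we are done. Otherwise, from any point of $B$, the rounded paths to the targets stay away from the boundary of $D$ and end in $B$ at mutual distance at least $r/2$.

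Start from a linked triple $(x_0,q_0,y_0)$ with $x_0$ the center of $B$. Given $(q_j,y_j)$, apply Lemma \ref{linked} along the $N+1$ rounded paths from $y_j$. Two of them, $w_j$ and $w_j'$, lead to the same state $q_{j+1}$. Let $y_{j+1}$ and $y_{j+1}'$ be their endpoints, and set $v_j=y_{j+1}'\cdot y_{j+1}^{-1}$, so that $\Vert v_j\Vert\geq cr$. By the last sentence of Lemma \ref{linked}, these sequences can be fixed in advance. For any choice between $w_j$ and $w_j'$ at each stage, we then obtain linked triples $(x_j,q_j,y_j)$.

The error $e_j=x_j\cdot y_j^{-1}$ satisfies $\Vert e_j\Vert\leq C\varepsilon$. If $w_j$ is used, then $e_{j+1}=e_j+O(\delta)$. If $w_j'$ is used, then
\[
e_{j+1}=e_j\cdot v_j+O(\delta)=e_j+v_j+O(\varepsilon\Vert v_j\Vert+\delta).
\]
Fix $T$. One of the six signed coordinates of $v_j$ equals $\Vert v_j\Vert$ for at least $T/6$ indices $j<T$. Use $w_j'$ exactly at those indices. For small $\varepsilon_0$, the same coordinate of $e_T-e_0$ is at least $T(cr-C\delta)$. Since $T$ is arbitrary, $r\leq C\delta$.
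\end{proof}

\section{Discussion}
For controllable systems without neutral modes, we have determined the order of the smallest sound and robustly complete symbolic model that preserves inputs. Its exponent in $\delta$ ranges from zero, as in the stable case of \cite{PGT08}, to $n$, as in the grid of \cite{ZPMT12}. In the presence of an unstable hyperbolic equilibrium the value $n$ is generic, and neither non-uniform quantization nor memory can then gain more than a constant factor.

These results have several limits. The constants depend on the system, and the gain may be large when the nonlinearity is weak. With neutral modes, we only know in general that the exponent lies between $d$ and $n$. The lower bounds do not apply to models built for a single specification, as in \cite{HMMS18}. Nor do they apply when a feedback interface may alter a continuum of inputs, as in \cite{Tab08}. For the systems of Corollary \ref{full}, a better exponent requires a change of setting such as one of these.

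\end{document}
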